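\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}

\title{Overfit and underfit of minimum description length\\ in high-dimensional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network has many more nodes than observations, one would like to select neighbourhoods that contain no spurious edges. The main result of \citet{Waldorp:2026} states that a minimum description length (MDL) criterion based on ridge regression does so with probability at least $1-\frac{d}{p}e^{-(p-d)}$, where $d$ is the number of true neighbours and $p$ the number of predictors, provided the expected residual variance stays away from 0. We cannot give a simpler proof of this statement at full strength, because it is false. Under mild regularity conditions its assumption rules out its conclusion, and there is a Gaussian graphical model that satisfies the assumption and in which MDL overfits with probability tending to 1. We then give a short proof of a corrected statement with the same probability bound, for large $p$ and an arbitrary, possibly nonlinear, response. It requires that the penalty uses estimated parameters, that the predictors are Gaussian and not too collinear, and that the competing overfitted models are large. Small overfitted models are still preferred with positive probability, but along a nested sequence of models the false positive rate tends to 0. All results follow from one elementary identity for the criterion.
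\end{abstract}

\section{Introduction}\label{sec:intro}
Networks are often estimated from small samples. A common approach is to regress each node on the others and to join the selected neighbourhoods into a graph \citep{Meinshausen:2006}. Errors made at single nodes accumulate in this process: with 300 nodes, one spurious neighbour per node can produce hundreds of spurious edges. It is therefore useful to know when a selected neighbourhood $\hat S$ is contained in the true neighbourhood $S$.

\citet[Proposition 5.1]{Waldorp:2026} states such a guarantee for minimum description length (MDL), with a fixed number of observations and a growing number of predictors, whether or not the true regression is linear. The guarantee is attributed to one term in the penalty, the log-volume of a ball in the parameter space. This term comes from \citet{Cheema:2020}, who point out that for a ball of fixed radius it tends to $-\infty$ with the dimension, and so works against the usual complexity penalties. In models of low dimension, \citet{Navarro:2004} and \citet{Heck:2014} found that the underlying Fisher information approximation can assign a lower complexity to a model than to one of its submodels. Other forms of MDL for regression put an estimated signal-to-noise ratio in the penalty \citep{Rissanen:2000,Hansen:2001}, or build the code directly from ridge estimators \citep{Dwivedi:2023}.

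Our aim was to simplify the proof of Waldorp's proposition. It turns out that the proposition is false as stated, for the reason suggested by the observation of \citet{Cheema:2020}. We show this, and then prove the stated probability bound under different assumptions and for a restricted set of candidate models. The main step is to note that, when the penalty is computed from the data, the ridge normal equations express its volume term through the design matrix and a single unit vector. What is left is the standard net argument for the smallest singular value of a tall random matrix \citep[see][]{Rudelson:2010}, which we give in full. We use no lemma of \citet{Waldorp:2026} or \citet{Cheema:2020}, no bound on the misspecification, and no Stirling approximation.

Section \ref{sec:estimation} sets out nodewise ridge regression. In Section \ref{sec:selection} we define the criterion, show that it can overfit, and give the corrected result and its limits. Section \ref{sec:discussion} discusses the consequences. The proofs are in the appendices.

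\section{Estimation in nodewise regression}\label{sec:estimation}
We consider a single node. Its $n$ observations form a random vector $Y\in\RR^n$, assumed non-zero almost surely, and those of the other nodes form random vectors $X_1,X_2,\ldots\in\RR^n$. The conditional mean of $Y$ is a possibly nonlinear function of the predictors in $S=\{1,\ldots,d\}$, with coefficient vector $\beta\ne0$, and the noise variance is $\sigma^2>0$. We write $J_p=\{1,\ldots,p\}$. As in \citet{Waldorp:2026}, the numbers $n$ and $d\ge 1$ and the ridge parameter $\alpha>0$ are fixed while $p$ increases. All norms are Euclidean.

For a finite index set $J$, let $X_J$ be the matrix with columns $X_j$, $j\in J$. The ridge estimate \citep{Hoerl:1970}, its residual and the residual variance are
\begin{align*}
\hat\beta_J=(X_J^\top X_J+\alpha I)^{-1}X_J^\top Y,\qquad
r_J=Y-X_J\hat\beta_J,\qquad
\hat\sigma_J^2=\|r_J\|^2/n .
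\end{align*}
The normal equations can be written as $\alpha\hat\beta_J=X_J^\top r_J$. This has two consequences. First, substitution in $Y=r_J+X_J\hat\beta_J$ gives
\begin{align}\label{eq:residual}
r_J=M_J^{-1}Y,\qquad\text{where}\quad M_J=I_n+\alpha^{-1}X_JX_J^\top .
\end{align}
In particular $r_J\ne0$. Second, with the unit vector $u_J=r_J/\|r_J\|$,
\begin{align}\label{eq:snr}
\alpha\,\|\hat\beta_J\|/\hat\sigma_J=\sqrt n\,\|X_J^\top u_J\| .
\end{align}
So the estimated signal-to-noise ratio depends on the response only through a direction in $\RR^n$. This is why misspecification will play no role.

\section{Nodewise selection with minimum description length}\label{sec:selection}

\subsection{The criterion and its volume term}\label{sec:criterion}
Let $\BB^k(R)=\BB^k(1)R^k$ be the volume of a ball of radius $R$ in $\RR^k$, with $\BB^0=1$. The effective number of parameters is $df_J=\operatorname{tr}X_J(X_J^\top X_J+\alpha I)^{-1}X_J^\top=\operatorname{tr}(I_n-M_J^{-1})$. Without its unspecified $o(1)$ remainder, the criterion of \citet[Section 5.1]{Waldorp:2026} is
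\begin{align}\label{eq:mdl}
\MDL(J)=\frac n2\log\hat\sigma_J^2+\frac{df_J}{2}\log n+\log\det(X_J^\top X_J+\alpha I)+\log\BB^{|J|}(\rho_J/s_J),
\end{align}
where $\rho_J$ is a radius, $s_J$ is a noise level, and $\log0=-\infty$. The selected neighbourhood $\hat S$ minimises \eqref{eq:mdl} over a finite set of candidate models that includes $S$.

The formula displayed in that paper has $\rho_J=\|\beta\|$ and $s_J=\sigma$, while the accompanying text takes the estimated radius. We therefore consider all four versions
\begin{align*}
\rho_J=\|\beta\|\ \text{ or }\ \|\hat\beta_J\|,\qquad s_J=\sigma\ \text{ or }\ \hat\sigma_J .
\end{align*}
Only the version with $\rho_J=\|\hat\beta_J\|$ and $s_J=\hat\sigma_J$ can be computed from the data alone. We call it \emph{plug-in MDL}. In this notation, Waldorp's Proposition 5.1 asserts that if
\begin{align}\label{eq:assumption}
\EE\hat\sigma_{J_p}^2>\gamma\quad\text{for some $\gamma>0$ and all $p>d$},
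\end{align}
then, as $p$ increases and $J_p$ is among the candidates,
\begin{align}\label{eq:claim}
\PP(\hat S\subseteq S)\ge1-\frac dp\,e^{-(p-d)} .
\end{align}

With $n$ fixed, the criterion is essentially the log-volume of a single ball. To be precise, put $T_J=1+\alpha^{-1}\sum_{j\in J}\|X_j\|^2$. Then (Lemma \ref{lem:volume} in Appendix \ref{app:volume})
\begin{align}\label{eq:volume}
e^{\MDL(J)}=\Big(\frac{\|Y\|^2}{n}\Big)^{n/2}H_J\;\BB^{|J|}\Big(\frac{\alpha\rho_J}{s_J}\Big),
\qquad\text{with}\quad T_J^{-n}\le H_J\le(nT_J)^n .
\end{align}
The first factor is common to all models, and $T_J$ typically grows only linearly in $|J|$. Whether a large model is selected thus depends on the radius $\alpha\rho_J/s_J$.

\subsection{Overfit when the noise level stays away from zero}\label{sec:overfit}
The norm of the ridge estimate is bounded uniformly in $J$. If $s_J$ stays away from 0, then the radius in \eqref{eq:volume} is bounded, the volume tends to 0 faster than exponentially, and large models are favoured. Define the event
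\begin{align*}
A_p=\{\MDL(J_p)<\MDL(L)\text{ for every }L\subseteq S\}.
\end{align*}
On $A_p$ we have $\hat S\not\subseteq S$ whenever $J_p$ is a candidate. This is so whether we compare just two models, a nested sequence, or all subsets.

\begin{proposition}\label{prop:overfit}
Suppose that $\EE\|Y\|^2<\infty$, that $\sup_j\EE\|X_j\|^2<\infty$, and that $X_j^\top Y\ne0$ almost surely for $j\in S$. For either choice of $\rho_J$ the following hold.
\begin{itemize}
\item[(a)] If $s_J=\sigma$, then $\PP(A_p)\to1$.
\item[(b)] If $s_J=\hat\sigma_J$ and \eqref{eq:assumption} holds, then $\liminf_p\PP(A_p)>0$.
\item[(c)] For every $n\ge2$, $d\ge1$ and $\alpha>0$ there is a Gaussian graphical model, with predictors of variance 1, that satisfies the above conditions and \eqref{eq:assumption}, and in which $\PP(A_p)\to1$ for all four versions of MDL.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:overfit}. By (a) and (b), the conclusion \eqref{eq:claim} fails for every such process that satisfies \eqref{eq:assumption}. By (c), its left-hand side can tend to 0 even when the linear model is correct.

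The discrepancy can be located in Appendix G of \citet{Waldorp:2026}. The exponential rate is obtained there by evaluating $\log(\BB^d(1)/\BB^p(1))$ as $-\frac12(p-d)(1+\log\pi)+O(d/p)$. Since $\BB^p(1)\to0$, this logarithm in fact tends to $+\infty$.

\subsection{Correct fit or underfit with plug-in MDL}\label{sec:underfit}
For plug-in MDL, \eqref{eq:snr} shows that the radius in \eqref{eq:volume} equals $\sqrt n\|X_J^\top u_J\|$. A large model can therefore beat $S$ only if the vector $\sqrt nX_J^\top u_J$ lies in a ball of at most polynomial volume. For a fixed direction in place of $u_J$, the probability of this is at most that volume times the maximum of a density. Because $n$ is fixed, only polynomially many directions need to be checked. This gives the following bound, which puts no condition on how $Y$ depends on the predictors.

\begin{proposition}\label{prop:underfit}
Let $J\supset S$ with $|J|=p>d$. Suppose that the rows of $X_J$ are independent $N(0,\Sigma_J)$ vectors, where $\Sigma_J$ is non-singular with diagonal entries at most $v$. Then plug-in MDL satisfies
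\begin{align*}
\PP\big(\MDL(J)\le\MDL(S)\big)\le\frac{p^{C}}{\sqrt{\det(2\pi n\Sigma_J)}},
\end{align*}
where $C$ depends only on $n$, $d$, $\alpha$ and $v$.
\end{proposition}

Summing over models recovers the bound \eqref{eq:claim}. It also controls the false positive rate, which is a measure used in the simulations of \citet{Waldorp:2026}.

\begin{corollary}\label{cor:underfit}
Suppose that every $J_k$ with $k>d$ satisfies the conditions of Proposition \ref{prop:underfit} with the same $v$, and that $\det\Sigma_{J_k}\ge\kappa^k$ for a constant $\kappa>e^2/(2\pi n)$. Then the following hold for plug-in MDL.
\begin{itemize}
\item[(a)] Let the candidates be $S$, any subsets of $S$, and any of the models $J_k$ with $k\ge p$. For all $p\ge p_0(n,d,\alpha,v,\kappa)$,
\[
\PP(\hat S\subseteq S)\ge1-\frac dp\,e^{-(p-d)} .
\]
\item[(b)] Let the candidates be $J_1,\ldots,J_p$. Then $\EE|\hat S\setminus S|$ is bounded uniformly in $p$, so the false positive rate $\EE|\hat S\setminus S|/(p-d)$ is $O(1/p)$.
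\end{itemize}
\end{corollary}

Both proofs are in Appendix \ref{app:underfit}. The determinant is the product of the conditional variances of each predictor given the preceding ones, so it is enough that these are all at least $1.2/n$. Independent standard normal predictors qualify for every $n\ge2$. The determinant condition cannot simply be dropped, since the example of Proposition \ref{prop:overfit}(c) meets all the other conditions.

\subsection{Small overfitted models}\label{sec:small}
In Corollary \ref{cor:underfit}(a) the overfitted candidates grow with $p$. Such a restriction is unavoidable, because the value $\MDL(J)$ does not depend on how many nodes the network has. A fixed overfitted model that beats all subsets of $S$ continues to do so when more nodes are added.

\begin{proposition}\label{prop:small}
Fix $k>d$ and suppose that $(X_{J_k},Y)$ has an everywhere positive density. Then $\PP(A_k)>0$ for plug-in MDL. Hence, as long as $J_k$ is a candidate, $\PP(\hat S\subseteq S)\le1-\PP(A_k)<1$, however large $p$ is.
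\end{proposition}

The proof is in Appendix \ref{app:small}. Thus \eqref{eq:claim} fails for a search over all of $J_1,\ldots,J_p$, or over all subsets, even with independent standard normal predictors and Gaussian noise.

\section{Conclusion and discussion}\label{sec:discussion}
With a fixed number of observations, the MDL criterion \eqref{eq:mdl} is governed by the volume of a ball whose radius is $\alpha$ times a signal-to-noise ratio. If the noise level in the penalty stays away from 0, this volume rewards large models, and so Proposition 5.1 of \citet{Waldorp:2026} does not hold as stated. If the radius and noise level are estimated and the Gaussian predictors are not too collinear, the volume penalises large models, and the stated probability bound holds against them for any response. This may account for the conservative behaviour in the simulations of that paper, but we do not know which version of the criterion was used there.

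The corrected result has limits. The constants $C$ and $p_0$ are crude, and we make no claim for moderate $p$. Corollary \ref{cor:underfit}(b) assumes an ordering in which the true neighbours come first. And since Proposition \ref{prop:underfit} holds for every response, plug-in MDL rejects very large models even when they are true. To avoid the obstruction of Section \ref{sec:small}, one can let the penalty depend on the total number of nodes, as in the extended Bayesian information criterion \citep{Chen:2008,Foygel:2010}, but that is a different criterion from \eqref{eq:mdl}.

\appendix
\section*{Appendix}

\section{MDL as the volume of a ball (Section \ref{sec:criterion})}\label{app:volume}
\begin{lemma}[Volume form of MDL]\label{lem:volume}
Equation \eqref{eq:volume} holds for every finite $J$, every design and every $Y\ne0$.
\end{lemma}
\begin{proof}
The matrices $X_J^\top X_J$ and $X_JX_J^\top$ have the same non-zero eigenvalues, so $\det(X_J^\top X_J+\alpha I)=\alpha^{|J|}\det M_J$, a step also used by \citet{Cheema:2020}. Moving $\alpha^{|J|}$ into the radius of the ball gives the equality in \eqref{eq:volume} with
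\begin{align*}
H_J=\big(\|r_J\|/\|Y\|\big)^n\cdot n^{df_J/2}\cdot\det M_J .
\end{align*}
The $n$ eigenvalues of $M_J$ lie in $[1,T_J]$. By \eqref{eq:residual} and $0\le df_J\le n$, the three factors lie in $[T_J^{-n},1]$, $[1,n^n]$ and $[1,T_J^n]$, respectively.
\end{proof}

\section{Overfit in high dimensions (Section \ref{sec:overfit})}\label{app:overfit}
\begin{proof}[Proof of Proposition \ref{prop:overfit}]
We first show that for every constant $s>0$,
\begin{align}\label{eq:key}
\PP\big(\{s_{J_p}\ge s\}\setminus A_p\big)\to0 .
\end{align}
Comparing the ridge objective $\|Y-X_Jb\|^2+\alpha\|b\|^2$ at $b=\hat\beta_J$ and at $b=0$ gives $\alpha\|\hat\beta_J\|^2\le\|Y\|^2$. So if $s_{J_p}\ge s$, the radius in \eqref{eq:volume} is at most $R=(\alpha\|\beta\|+\sqrt\alpha\|Y\|)/s$, which does not depend on $p$. By Markov's inequality, $T_{J_p}\le p^2$ with probability tending to 1. The $N(0,(R^2/p)I_p)$ density is at least $(2\pi eR^2/p)^{-p/2}$ on the ball of radius $R$, so $\BB^p(R)\le(2\pi eR^2/p)^{p/2}$. Hence, when $s_{J_p}\ge s$ and $T_{J_p}\le p^2$,
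\begin{align*}
e^{\MDL(J_p)}\le(\|Y\|^2/n)^{n/2}\,(np^2)^n\,(2\pi eR^2/p)^{p/2}.
\end{align*}
The right-hand side tends to 0 almost surely. On the other hand, $\min_{L\subseteq S}e^{\MDL(L)}$ does not depend on $p$. It is positive almost surely, because $X_L^\top Y\ne0$, and hence $\hat\beta_L\ne0$, for non-empty $L\subseteq S$. This proves \eqref{eq:key}.

(a) Take $s=\sigma$ in \eqref{eq:key}.

(b) Let $F_p=\{\hat\sigma_{J_p}^2\ge\gamma/2\}$. By \eqref{eq:residual} we have $\hat\sigma_{J_p}^2\le\|Y\|^2/n$, so \eqref{eq:assumption} gives $\EE(\|Y\|^2\mathbf 1_{F_p})>n\gamma/2$. Since $\|Y\|^2$ is a fixed integrable variable, $\PP(F_p)$ is bounded away from 0. Now take $s=\sqrt{\gamma/2}$ in \eqref{eq:key}.

(c) Let $\xi,G_0,G_1,\ldots$ be independent $N(0,I_n)$ vectors and put
\begin{align*}
X_j=G_j\quad(j\le d),\qquad
X_j=\sqrt{1-4^{-j}}\,G_0+2^{-j}G_j\quad(j>d),\qquad
Y=\sum_{j\le d}X_j+\xi .
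\end{align*}
For each $p>d$ the rows of $(X_{J_p},Y)$ are independent copies of a non-singular Gaussian vector. The predictors have variance 1, the neighbourhood of $Y$ is $S$, and the three regularity conditions hold.

As $n\ge2$, we can choose a unit vector $w$ orthogonal to $G_0$, as a measurable function of $G_0$. Then $w$ is independent of $Y$, so $w^\top Y\ne0$ almost surely. For every finite $J$,
\begin{align*}
w^\top M_Jw\le Q:=1+\frac1\alpha\Big(\sum_{j\le d}\|G_j\|^2+\sum_{j>d}4^{-j}\|G_j\|^2\Big),
\end{align*}
and $Q$ is almost surely finite because it has finite mean. The Cauchy--Schwarz inequality and \eqref{eq:residual} give
\begin{align*}
(w^\top Y)^2\le(w^\top M_Jw)(Y^\top M_J^{-1}Y)\le Q\,\|Y\|\,\|r_J\| .
\end{align*}
So $Z=\inf_J\hat\sigma_J$ is positive almost surely, and \eqref{eq:assumption} holds with $\gamma=\frac12\EE Z^2$. For $s_J=\hat\sigma_J$, \eqref{eq:key} gives $\liminf_p\PP(A_p)\ge\PP(Z\ge s)$, which tends to 1 as $s\downarrow0$. For $s_J=\sigma$, use (a).
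\end{proof}

The same proof applies if a bounded remainder is added to \eqref{eq:mdl}. It also applies if the log-determinant has coefficient $\frac12$, as in \citet{Cheema:2020}, since \eqref{eq:volume} then holds with radius $\sqrt\alpha\rho_J/s_J$.

\section{Plug-in MDL rejects large models (Section \ref{sec:underfit})}\label{app:underfit}
\begin{proof}[Proof of Proposition \ref{prop:underfit}]
Let $E$ be the event that all entries of $X_J$ are at most $p$ in absolute value. The Gaussian tail bound gives $\PP(E^c)\le2np\,e^{-p^2/(2v)}$. Put $T=1+np^3/\alpha$ and $D=np^{3/2}$. On $E$ we have $T_S\le T_J\le T$ and
\begin{align}\label{eq:lipschitz}
\sqrt n\,\|X_S^\top z\|\le\sqrt n\,\|X_J^\top z\|\le D\|z\|\qquad\text{for all }z\in\RR^n .
\end{align}
A ball fits in a cube, so $\BB^k(t)\le(2t)^k$. If $E$ occurs and $\MDL(J)\le\MDL(S)$, then \eqref{eq:volume} and \eqref{eq:snr} give
\begin{align*}
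\BB^p\big(\sqrt n\,\|X_J^\top u_J\|\big)\le\frac{H_S}{H_J}\,\BB^d(D)\le(nT^2)^n(2D)^d=:V .
\end{align*}
That is, $\sqrt n\|X_J^\top u_J\|\le R$, where the non-random radius $R$ is defined by $\BB^p(R)=V$. Since $(2R)^p\ge V\ge1$, we have $R\ge\frac12$, and therefore
\begin{align}\label{eq:enlarge}
\BB^p(R+1/p)\le(1+2/p)^p\,V\le e^2V .
\end{align}

Fix a maximal set $\mathcal N$ of unit vectors in $\RR^n$ whose mutual distances exceed $\epsilon=1/(pD)$. Every unit vector is within $\epsilon$ of a point of $\mathcal N$. The balls of radius $\epsilon/2$ around these points are disjoint and lie in a ball of radius $1+\epsilon/2$, so $|\mathcal N|\le(1+2pD)^n$. Approximating $u_J$ and using \eqref{eq:lipschitz}, we see that on the event above some $w\in\mathcal N$ satisfies $\sqrt n\|X_J^\top w\|\le R+1/p$.

For a fixed unit vector $w$, the vector $\sqrt nX_J^\top w$ is $N(0,n\Sigma_J)$, so its density is at most $\Delta=\det(2\pi n\Sigma_J)^{-1/2}$. By \eqref{eq:enlarge} and a union bound over $\mathcal N$,
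\begin{align*}
\PP\big(\MDL(J)\le\MDL(S)\big)\le(1+2pD)^n\,e^2V\,\Delta+2np\,e^{-p^2/(2v)} .
\end{align*}
The coefficient of $\Delta$ grows polynomially in $p$. Hadamard's inequality gives $\Delta\ge(2\pi nv)^{-p/2}$, so the last term is at most $\Delta$ times a constant depending on $n$ and $v$. As $p\ge2$, the sum is at most $p^C\Delta$ for some $C=C(n,d,\alpha,v)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:underfit}]
Put $q=(2\pi n\kappa)^{-1/2}$, so that $q<1/e$. Proposition \ref{prop:underfit} gives $\PP(\MDL(J_k)\le\MDL(S))\le k^Cq^k$ for every $k>d$. In (a) it follows that
\begin{align*}
\PP(\hat S\not\subseteq S)\le\sum_{k\ge p}k^Cq^k=o(e^{-p}/p),
\end{align*}
which is at most $\frac dpe^{-(p-d)}$ for all large $p$. In (b) it follows that $\EE|\hat S\setminus S|\le\sum_{k>d}(k-d)k^Cq^k$, which is finite and does not depend on $p$.
\end{proof}

\section{Overfit by a fixed model (Section \ref{sec:small})}\label{app:small}
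\begin{proof}[Proof of Proposition \ref{prop:small}]
Fix a unit vector $y$, and consider the data $Y=y$ and $X_1=\cdots=X_k=ty$ with $t>0$. For every $L\subseteq J_k$, \eqref{eq:residual} gives $u_L=y$, so by \eqref{eq:snr} the radius in \eqref{eq:volume} is $t\sqrt{n|L|}$. Moreover, $T_L\to1$ as $t\downarrow0$. Hence $e^{\MDL(L)}$ lies between two positive constant multiples of $t^{|L|}$ for small $t$. Since $k>d$, the strict inequalities that define $A_k$ hold at these data when $t$ is small enough. Each $e^{\MDL(L)}$ is a continuous function of the data on $\{Y\ne0\}$, so the inequalities hold on a non-empty open set. That set has positive probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cheema and Sugiyama(2020)]{Cheema:2020}
Cheema, P. and Sugiyama, M. (2020). Double descent risk and volume saturation effects: A geometric perspective. arXiv:2006.04366.

\bibitem[Chen and Chen(2008)]{Chen:2008}
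Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 95, 759--771.

\bibitem[Dwivedi et~al.(2023)]{Dwivedi:2023}
Dwivedi, R., Singh, C., Yu, B. and Wainwright, M. (2023). Revisiting minimum description length complexity in overparameterized models. \emph{Journal of Machine Learning Research}, 24. arXiv:2006.10189.

\bibitem[Foygel and Drton(2010)]{Foygel:2010}
Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. \emph{Advances in Neural Information Processing Systems}, 23.

\bibitem[Hansen and Yu(2001)]{Hansen:2001}
Hansen, M.~H. and Yu, B. (2001). Model selection and the principle of minimum description length. \emph{Journal of the American Statistical Association}, 96, 746--774.

\bibitem[Heck et~al.(2014)]{Heck:2014}
Heck, D.~W., Moshagen, M. and Erdfelder, E. (2014). Model selection by minimum description length: Lower-bound sample sizes for the Fisher information approximation. \emph{Journal of Mathematical Psychology}, 60, 29--34.

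\bibitem[Hoerl and Kennard(1970)]{Hoerl:1970}
Hoerl, A.~E. and Kennard, R.~W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. \emph{Technometrics}, 12, 55--67.

\bibitem[Meinshausen and B\"uhlmann(2006)]{Meinshausen:2006}
Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Annals of Statistics}, 34, 1436--1462.

\bibitem[Navarro(2004)]{Navarro:2004}
Navarro, D.~J. (2004). A note on the applied use of MDL approximations. \emph{Neural Computation}, 16, 1763--1768.

\bibitem[Rissanen(2000)]{Rissanen:2000}
Rissanen, J. (2000). MDL denoising. \emph{IEEE Transactions on Information Theory}, 46, 2537--2543.

\bibitem[Rudelson and Vershynin(2010)]{Rudelson:2010}
Rudelson, M. and Vershynin, R. (2010). Non-asymptotic theory of random matrices: extreme singular values. \emph{Proceedings of the International Congress of Mathematicians}. arXiv:1003.2990.

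\bibitem[Waldorp(2026)]{Waldorp:2026}
Waldorp, L. (2026). High-dimensional networks and mean squared error for possibly misspecified models. arXiv:2608.13171.

\end{thebibliography}
\end{document}
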